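# Memory required against memory-one strategies in repeated games with imperfect monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Press and Dyson proved that, under perfect monitoring, long memory is worth nothing against a memory-one player. We determine when this survives imperfect monitoring, for finite games without discounting in which the co-players use completely mixed memory-one strategies. First, let the responding player make implementation errors at a rate outside a countable set. Then a single memory bound suffices for all payoffs if and only if her set of limiting forecasts is finite, which is a linear-algebraic condition. If no finite history determines her forecast, then in almost every game there are uncountably many weightings of the payoffs that no finite automaton maximizes. Second, we treat two-player two-action games at every error rate in $(0,1)$. In the prisoner's dilemma with independent observation errors, every strategy that is neither reactive nor zero-determinant forces unbounded memory as the weighting varies. Third, without implementation errors, the memory theorem holds for a public monitoring structure exactly when the signal is constant or lets the player deduce her co-players' actions.

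## Introduction

Repeated games explain how reciprocity can sustain cooperation. Their strategy spaces are enormous, so most studies restrict attention to memory-one strategies. The usual justification is a theorem of Press and Dyson [1]: under perfect monitoring, whatever a player can achieve against a memory-one opponent, she can achieve with memory one. Levínský, Neyman and Zelený extended this principle to other classes of strategies [2], and McAvoy and Nowak described the resulting polygon of payoffs [3].

Press and Dyson also discovered zero-determinant (ZD) strategies, which enforce a linear relation between average payoffs. These were extended to observation errors [4, 5], and by Ueda and Tanaka to multi-player multi-action games with public monitoring [6]. Under perfect monitoring, the existence of a strategy enforcing a given relation is now well understood [7, 8]. The memory theorem has received less attention. Ueda and Tanaka expected, without proof, that memory one would remain sufficient in their model [6, Discussion].

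The difficulty is that a memory-one player reacts to his own last action, which the others cannot see. Replying to him is a partially observable decision problem [9]. For such problems, Sondik gave a sufficient condition for a finite description of the optimum [10], finite memory always approximates the long-run value [11], and examples separate different kinds of memory [12]. Phelan and Skrzypacz showed how to test given automata by means of sets of beliefs [13]. These results do not identify the strategies against which bounded memory suffices.

We obtain four results, all for completely mixed memory-one co-players.

1. For all but countably many rates of implementation error, we give a necessary and sufficient condition for bounded memory to suffice (Theorem 1).
2. For the same rates, if no finite history determines the player's forecast, then finite automata of all sizes together are insufficient in almost every game. If there are two players, she has two actions, and a rank condition holds, the only possible exceptions are ZD strategies (Theorem 2).
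3. In two-player two-action games we remove the exceptional rates (Theorem 3). Under a determinant condition, we also show that deviations of bounded size cannot certify a best reply (Theorem 4).
4. In the error-free model of [6], the expected memory theorem is false for every public monitoring structure except the two trivial kinds (Theorem 5).

We consider only the case without discounting.

## Setup

There are $N\ge2$ players with finite action sets. We study player $N$ ("she"). Let $B$ be her action set, with $|B|\ge2$, and let $A$ be the set of action profiles of her co-players. After $(a,b)\in A\times B$ is played, each player $n$ receives a signal $\tau_n$ from a finite set, with joint probability $W(\tau_1,\dots,\tau_N|a,b)$. Monitoring is *public* if the signals always coincide.

Each co-player $n$ uses a fixed memory-one strategy $\hat T_n(a_n'|a_n,\tau_n)$. **Throughout, all these probabilities are positive**, as they are when the co-players make errors. The initial distribution is arbitrary and fixed.

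Player $N$ chooses an intention $c\in B$. Action $b$ is carried out with probability
$$K_c(b)=(1-\eta)\delta_{b,c}+\eta/|B|.$$
The error rate satisfies $0<\eta<1$ unless we explicitly allow $\eta=0$. Her observation is $o=(b,\tau_N)$, and we write $K_c(o)=K_c(b)$. Define the $A\times A$ matrices
$$G_o(a,a')=\sum_{\tau_1,\dots,\tau_{N-1}}W(\tau_1,\dots,\tau_N|a,b)\prod_{n<N}\hat T_n(a'_n|a_n,\tau_n).\tag{1}$$
Let $O$ be the set of observations with $G_o\ne0$. Given $a$ and $c$, the observation $o$ and the next profile $a'$ have probability $K_c(o)G_o(a,a')$. The matrix $P_c=\sum_oK_c(o)G_o$ is positive and stochastic.

An *objective* is a vector $s\in\mathbb R^{A\times B}$. It may be her payoff vector $s_N$, or a weighted sum of the players' payoff vectors. We associate with it the column vectors
$$r_c=\sum_bK_c(b)\,s(\cdot,b),\qquad c\in B.\tag{2}$$
The map $s\mapsto r=(r_c)_c$ is a linear bijection.

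Her strategies may use the whole history and private randomization. The *value* of a strategy is $\limsup_T T^{-1}\sum_{t\le T}\mathbb E\,s(a_t,b_t)$. A strategy is *optimal* if its value equals the supremum $g^*(s)$ over all strategies. The function $g^*$ is Lipschitz continuous.

An *automaton* has a finite state set $Q$. In state $q$ it draws a pair $(c,\varphi)$, where $\varphi:O\to Q$, with probability $p_q(c,\varphi)$. It then intends $c$ and moves to $\varphi(o)$. Thus both intentions and transitions may be random. A *memory-$n$ strategy* is an automaton whose state is the list of the last $n$ observations.

An objective is *enforced* if its expected average converges to the same constant under all her strategies. By telescoping, this holds on the subspace
$$\mathcal E=\{s:\ \text{there are }g\in\mathbb R,\ v\in\mathbb R^A\text{ with }r_c=g\mathbf 1+v-P_cv\text{ for all }c\}.\tag{3}$$
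Adding an element of $\mathcal E$ to an objective does not change the optimal strategies.

For $N=2$, the space $\mathcal E$ is spanned by $\mathbf 1$ and the Press–Dyson vectors of player 1. Hence, if $\mathbf 1,s_1,s_2$ are linearly independent, his strategy is ZD in the sense of [6] exactly when a nontrivial combination of $s_1$ and $s_2$ lies in $\mathcal E$.

## Results

### Forecasts

The *forecast* $x_t$ is the conditional law of $a_t$ given the information of player $N$, written as a row vector. Bayes' rule gives
$$x_{t+1}=f_{o_t}(x_t),\qquad f_o(x)=\frac{xG_o}{xG_o\mathbf 1}.$$
For a word $w=o_1\cdots o_n$, put $G_w=G_{o_1}\cdots G_{o_n}$ and $f_w=f_{o_n}\circ\cdots\circ f_{o_1}$.

There is $\kappa>0$ such that every nonzero row of every $G_o$, once normalized, has all entries at least $\kappa$. Let $\Delta$ be the set of probability vectors with entries at least $\kappa$. From round 2 on we have $x_t\in\Delta$, and every observation with $K_{c_t}(o)>0$ has conditional probability at least some $p_0>0$.

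By Birkhoff's theorem [14], a positive linear map whose image has finite diameter in Hilbert's projective metric is a strict contraction of that metric. This applies to each $f_o$. Consequently there are $C$ and $\gamma<1$ with
$$\|f_w(x)-f_w(y)\|\le C\gamma^{|w|}\qquad(x,y\in\Delta).\tag{4}$$
Every left-infinite sequence $\omega$ of observations therefore determines a forecast $x(\omega)$, which depends continuously on $\omega$.

**Definition 1.** The *forecast set* is $X=\{x(\omega)\}$. Put $L=\operatorname{span}X$ and $D=\dim L$. A word $w$ is a *reset* if $f_w$ is constant on $X$.

The set $X$ is the unique nonempty compact subset of $\Delta$ with $X=\bigcup_of_o(X)$. It depends neither on the payoffs nor on $\eta$.

The *graph* of an automaton has an edge from $q$ to $\varphi(o)$, labelled $o$, whenever $p_q(c,\varphi)K_c(o)>0$. The automaton is *irreducible* if this graph is strongly connected. In that case let $X_q$ be the set of all $x(\omega)$ such that $\omega$ labels a left-infinite path ending at $q$.

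The sets $X_q$ are nonempty and compact, and $f_o(X_q)\subset X_{q'}$ for each edge $q\to q'$ labelled $o$. When $\eta>0$, every word labels a path, so compactness gives $X=\bigcup_qX_q$.

**Definition 2.** A *machine* is a deterministic irreducible automaton. We write $\pi(q)$ for its intention and $q\cdot o$ for its next state.

The following three lemmas are proved in Methods.

**Lemma 1.**

(a) $X$ is finite if and only if every word of length $D(D-1)/2$ is a reset.

(b) If no word is a reset, then every set $X_q$ of every machine has at least two points.

(c) If all $G_o$ are invertible, then every set $X_q$ of every machine spans $L$.

### Ties between automata

Under an irreducible automaton, $(a_t,q_t)$ is an irreducible Markov chain, because the nonzero rows of each $G_o$ are positive. Let $g$ be the value of the automaton. The Poisson equation of the chain provides vectors $v_q\in\mathbb R^A$, unique up to a common additive constant, such that the *advantage vectors*
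$$\alpha_q(c,\varphi)=r_c+\sum_oK_c(o)G_ov_{\varphi(o)}-v_q-g\mathbf 1\tag{5}$$
satisfy $\sum_{c,\varphi}p_q(c,\varphi)\alpha_q(c,\varphi)=0$. These vectors are linear in $s$. For a machine we write $\alpha_q(c)$ when $\varphi(o)=q\cdot o$, so that $\alpha_q(\pi(q))=0$.

Let player $N$ choose pairs $(c_t,\varphi_t)$ by any rule whatever, and set $q_{t+1}=\varphi_t(o_t)$. Telescoping $\mathbb E\,v_{q_t}(a_t)$ gives
$$\sum_{t\le T}\mathbb E\,s(a_t,b_t)=Tg+\sum_{t\le T}\mathbb E\,[x_t\alpha_{q_t}(c_t,\varphi_t)]+O(1).\tag{6}$$
This yields an average-payoff version of the one-shot deviation test of [13].

**Lemma 2.** Fix an objective. Parts (a) and (b) also hold for $\eta=0$.

(a) If an irreducible automaton is optimal, then $x\alpha_q(c,\varphi)\le0$ for all $q,c,\varphi$ and all $x\in X_q$.

(b) If an automaton with $k$ states is optimal, then so is some machine with at most $k$ states.

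(c) A machine is optimal if $x\alpha_q(c)\le0$ for all $q,c$ and all $x\in X_q$.

(d) If two machines $\pi,\pi'$ with the same graph are both optimal, then the advantage vectors of $\pi$ satisfy $x\alpha_q(\pi'(q))=0$ for all $q$ and all $x\in X_q$.

For an optimal machine, apply (a) at $q$ with the pair used at another state $q'$. The advantage vector is then $v_{q'}-v_q$, so
$$xv_q=V(x):=\max_{q'}xv_{q'}\qquad(x\in X_q).\tag{7}$$

Finitely many machines can always be given a common graph. Take a closed strongly connected component of the product of their graphs, and let each machine read its own coordinate. This preserves their long-run distributions of $(a,b)$. We call two machines *equivalent* if these distributions agree. Inequivalent machines differ at some state of a common graph.

By Lemma 2(d), two inequivalent machines can therefore both be optimal only if $s$ lies in one of the countably many subspaces
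$$H(\pi,q,c)=\{s:\ x\alpha_q(c)=0\text{ for all }x\in X_q\},\qquad c\ne\pi(q).\tag{8}$$

**Definition 3.** The rate $\eta$ is *regular* if $s\mapsto\alpha_q(c)$ maps onto $\mathbb R^A$ for every machine $\pi$, every state $q$ and every $c\ne\pi(q)$.

**Lemma 3.** All but countably many $\eta\in(0,1)$ are regular. Every exception is algebraic over the field generated by the entries of the matrices $G_o$.

For regular $\eta$ we thus have
$$\operatorname{codim}H(\pi,q,c)=\dim\operatorname{span}X_q.\tag{9}$$
Under perfect monitoring, the sets $X_q$ of a memory-one reply are points, and one optimal machine gives way to another across a hyperplane. When $X_q$ has two points, ties have codimension at least two. They are then too small to separate the space of objectives.

### Bounded memory

**Theorem 1.** For regular $\eta$, the following are equivalent.

(i) There is $k$ such that every objective has an optimal automaton with at most $k$ states.

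(ii) $X$ is finite.

(iii) $G_w$ has rank one on $L$ for every word $w$ of length $n_0=D(D-1)/2$.

(iv) Every objective has an optimal deterministic memory-$n_0$ strategy.

Regularity is needed only for (i)$\Rightarrow$(ii).

*Proof.* The space $LG_w$ is spanned by $f_w(X)$. Hence (iii) says that all words of length $n_0$ are resets, and Lemma 1(a) gives (ii)$\Leftrightarrow$(iii). Clearly (iv) implies (i).

Assume (iii), and take the best deterministic memory-$n_0$ strategy. Each $X_q$ is a single point $x_q$. If $x_q\alpha_q(c)>0$, then by (6) changing the intention at $q$ to $c$ raises the value, which is impossible. Lemma 2(c) gives (iv).

Finally, assume (i) and suppose that $X$ is infinite. Put all machines with at most $k$ states on a common graph, and choose a state $q$ with $X_q$ infinite. Let $\Gamma_c$ be the set of objectives for which one of these machines with $\pi(q)=c$ is optimal. The sets $\Gamma_c$ are closed, and they cover $\mathbb R^{A\times B}$ by Lemma 2(b).

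By Lemma 2(d) and (9), their pairwise intersections lie in a finite union $Z$ of subspaces of codimension at least two. The complement of $Z$ is connected and dense. It therefore lies in a single $\Gamma_c$, which must be the whole space.

Choose $c'\ne c$, and consider the objective with $r_{c'}=\mathbf 1$ and all other components of $r$ zero. For the machine that always intends $c'$, every other intention has advantage $-\mathbf 1$. By Lemma 2(c), this machine is optimal in a neighbourhood of that objective. Thus $\Gamma_c\cap\Gamma_{c'}\subset Z$ has an interior point, a contradiction. ∎

So, at a regular rate, either $|A|(|A|-1)/2$ rounds of memory suffice in all games, or no bound does.

### Infinite memory and zero-determinant strategies

For two objectives $s,s'$, write $s_\theta=s\cos\theta+s'\sin\theta$ with $\theta\in\mathbb R/2\pi\mathbb Z$. We say that the pair *requires infinite memory* if, for uncountably many $\theta$, no automaton is optimal for $s_\theta$. For $(s,s')=(s_1,s_N)$, this means that the region of attainable payoffs has uncountably many supporting lines that no automaton reaches.

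**Theorem 2.** Let $\eta$ be regular.

(a) If no word is a reset, then Lebesgue-almost every pair $(s,s')$ requires infinite memory.

(b) Suppose that $|B|=2$, all $G_o$ are invertible, and $D\ge2$. Then every pair requires infinite memory, unless a nontrivial combination of $s$ and $s'$ is enforced. If $D=|A|$, the enforced objectives are exactly those in $\mathcal E$.

(c) Suppose that $X$ is connected and is not a point. Then for almost every objective, either a constant intention is optimal or no automaton is. The second case has positive measure.

In particular, take $N=2$ and $D=|A|$ in (b), with $\mathbf 1,s_1,s_2$ linearly independent. Then either player 1 uses a ZD strategy, or $(s_1,s_2)$ requires infinite memory.

*Proof.* Let $Z$ be the union of all the subspaces (8). We first show that a pair requires infinite memory whenever $s_\theta\notin Z$ for all $\theta$.

For each equivalence class of machines, the set of angles at which it is optimal is closed. These countably many sets are pairwise disjoint. None is the whole circle. Indeed, if a machine is optimal for both $s_\theta$ and $-s_\theta$, then all machines are optimal for $s_\theta$, including two inequivalent constant ones.

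Sierpiński's theorem [15] says that a compact connected Hausdorff space has no countable partition into two or more nonempty closed sets. If only countably many angles were uncovered, adding them as singletons would give such a partition of the circle. Hence uncountably many angles have no optimal machine. By Lemma 2(b), they have no optimal automaton.

(a) By Lemma 1(b) and (9), each subspace $H$ in (8) has codimension at least two. Almost every pair is linearly independent modulo each $H$. For such a pair, $s_\theta$ avoids $Z$.

(b) Let $H_0$ be the subspace (8) of a one-state machine, for which $X_q=X$. Since there are only two intentions, (6) shows that every $s\in H_0$ is enforced. Conversely, if $s$ is enforced then all machines are optimal, so Lemma 2(d) puts $s$ in every subspace (8).

Thus $H_0$ is the set of enforced objectives, and it lies in each of these subspaces. They all have codimension $D$, by Lemma 1(c) and (9). Hence $Z=H_0$. If $D=|A|$, membership of $H_0$ says that both advantage vectors of the one-state machine vanish, which is (3).

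(c) Let $\pi$ be a machine with nonconstant intention. The closed sets $\bigcup_{\pi(q)=c}X_q$ cover the connected set $X$. So there are $q,q'$ and $x\in X_q\cap X_{q'}$ with $c:=\pi(q')\ne\pi(q)$.

Suppose that $\pi$ is optimal. By (7), $xv_q=xv_{q'}$. Since $f_o(x)\in X_{q\cdot o}\cap X_{q'\cdot o}$, we also have $xG_ov_{q\cdot o}=xG_ov_{q'\cdot o}$ for all $o$. Therefore $x\alpha_q(c)=x\alpha_{q'}(c)=0$. By regularity, this confines $s$ to a hyperplane. There are countably many machines, which proves the first claim.

The set of objectives with no optimal constant intention is open. It is nonempty by Theorem 1, because $X$ is infinite. This proves the second claim. ∎

The hypothesis of (a) is typical. Suppose that monitoring is public, with at least two signals, each possible after every action profile. Then $G_{(b,\tau)}$ is a positive diagonal matrix times the Kronecker product of the co-players' transition matrices for $\tau$. It is therefore invertible for almost all strategies. The fixed points of $f_{(b,\tau)}$ and $f_{(b,\tau')}$ are analytic in the strategies, and they differ for suitable strategies that respond only to the signal. So, for almost all strategies, $D\ge2$ and there is no reset.

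### Two-player two-action games

For $N=2$ and $|A|=|B|=2$, no error rate has to be excluded.

**Theorem 3.** Let $N=2$, $|A|=|B|=2$ and $0<\eta<1$.

(a) If $X$ is a point, or $\det G_o=0$ for all $o$, then every objective has an optimal memory-one strategy.

(b) Otherwise, for every $k$, some objective has no optimal automaton with at most $k$ states.

(c) If $X$ is not a point and $\det G_o\ne0$ for all $o$, then some objective has no optimal automaton.

Suppose in addition that $\mathbf 1,s_1,s_2$ are linearly independent and that player 1's strategy is not ZD. Then the objectives in (b) can be taken to be combinations of $s_1$ and $s_2$, and in case (c) the pair $(s_1,s_2)$ requires infinite memory.

The proof is in Methods.

Consider the prisoner's dilemma in which each player independently misperceives the other's action with probability $\varepsilon\in(0,1/2)$. Here $\mathbf 1,s_1,s_2$ are linearly independent. For $\tau\in\{\mathrm C,\mathrm D\}$, put
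$$d_\tau=\hat T_1(\mathrm C|\mathrm C,\tau)-\hat T_1(\mathrm C|\mathrm D,\tau).$$
The strategy is *reactive* if $d_{\mathrm C}=d_{\mathrm D}=0$. Writing $\bar b$ for the action other than $b$, Eq. (1) gives
$$\det G_{(b,\tau_2)}=\varepsilon(1-\varepsilon)\,[(1-\varepsilon)d_b+\varepsilon d_{\bar b}].\tag{10}$$
These determinants all vanish exactly for reactive strategies. If (10) is nonzero for some $b$, then the two values of $\tau_2$ lead to different forecasts, so $X$ is not a point. Theorem 3 therefore gives the following.

**Corollary.** In this game, let $0<\eta<1$. Memory one always suffices against a reactive strategy. Against a strategy that is neither reactive nor ZD, no bound on the number of states suffices for all combinations of $s_1$ and $s_2$. If moreover (10) is nonzero for both $b$, then $(s_1,s_2)$ requires infinite memory.

Under perfect monitoring, a memory-one equilibrium can be verified by checking memory-one deviations. The next result shows that no larger size of automaton replaces that test. It is also proved in Methods.

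**Theorem 4.** Assume the hypotheses of Theorem 3(c). Let $\pi$ be a deterministic memory-one strategy that is optimal for at least one objective outside $\mathcal E$. For every $k$, there is a nonempty open set of objectives for which $\pi$ is not optimal, although no automaton with at most $k$ states does better than $\pi$.

Supporting information applies this to win-stay lose-shift.

### Public monitoring without implementation errors

We now return to the model of [6].

**Theorem 5.** Let $\eta=0$, and let $W$ be a public monitoring structure. The following are equivalent.

(i) Against all completely mixed memory-one strategies, every objective has an optimal memory-one strategy.

(ii) Against each profile of such strategies, there is $k$ such that every objective has an optimal automaton with at most $k$ states.

(iii) Either each pair $(b,\tau)$ has $W(\tau|a,b)>0$ for at most one $a$, or a single signal occurs with probability one after all action profiles.

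The proof is in Methods.

## Discussion

The two theorems of Press and Dyson behave differently under imperfect monitoring. A ZD strategy, when it exists, still enforces its relation against all opponents. The memory theorem fails except in the cases identified above.

The cause is that a tie between two optimal machines must hold for a whole set of forecasts at once. This is the kind of indifference used in belief-free equilibria [16]. In the setting of Theorem 2(b), it can arise only from an enforced linear relation. Otherwise the optimal machines occupy disjoint closed sets of directions, and between them lie directions served by no automaton. This picture was suggested by Bousch's work in ergodic optimization [17], where periodic optimizers occupy disjoint parameter intervals.

The results concern exact optimality, and large automata still come arbitrarily close to the optimum [11]. The uncountable sets of angles in Theorems 2 and 3 are not claimed to have positive measure, and their weights need not be positive. Theorems 2(c) and 4 give sets of objectives of positive measure, and these can be taken as the player's own payoffs. We do not know whether the exceptional error rates in Theorems 1 and 2 can be removed in larger games. The discounted case is also left open.

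## Methods

### Proof of Lemma 1

(a) If all words of length $n$ are resets, then $|X|\le|O|^n$. Conversely, if $X$ is finite, then (4) shows that all sufficiently long words are resets.

A word $w$ is a reset exactly when $G_w$ induces the zero map on the exterior square $\Lambda^2L$. Let $U_j$ be the sum of the images of these induced maps over all words of length $j$. Then $U_0=\Lambda^2L$ and $U_{j+1}=\sum_oU_j(\Lambda^2G_o)$. The sequence is decreasing, and it becomes constant as soon as two consecutive terms agree. Since it reaches zero, it does so within $\dim\Lambda^2L=D(D-1)/2$ steps.

(b) Suppose that $X_q$ is a point. There is a word $w$ whose path from every starting state passes through $q$. To build it, treat the starting states in turn, each time appending a word that leads the current position to $q$.

Every $f_w(X_{q'})$ is then a point, so $f_w(X)$ is finite. By (4), its subset $f_{uw}(X)$ is a point for any sufficiently long $u$. Thus $uw$ is a reset.

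(c) Put $L_q=\operatorname{span}X_q$. We have $L_qG_o\subset L_{q\cdot o}$. By invertibility and strong connectivity, all $L_q$ have the same dimension, and these inclusions are equalities.

For a nonempty word $w$, the matrix $G_w$ therefore permutes the finite family of subspaces $\{L_q\}$. Some power $G_w^m$ fixes each of them. For $y\in X_q$, the points $f_w^{mj}(y)\in L_q$ converge to $x(\cdots www)$ as $j\to\infty$. These limits are dense in $X$ by (4). Hence $X\subset L_q$. ∎

### Proof of Lemma 2

We use two consequences of (4) for an irreducible automaton.

**(F1)** If the states $q_t$ follow edges of the graph, then $\operatorname{dist}(x_t,X_{q_t})\to0$ uniformly over histories.

**(F2)** Suppose that, from round 2 on, every edge leaving the current state is followed with conditional probability bounded below. Let $U$ be a neighbourhood of a point $x\in X_q$. Then the event $\{q_t=q,\ x_t\in U\}$ has positive lower expected frequency.

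For (F2), take a final segment of a path defining $x$, long enough that its label maps $\Delta$ into $U$. From every state, some path of bounded length ends with that segment.

(a) Suppose that $x\alpha_q(c,\varphi)=2\delta>0$ for some $x\in X_q$. Modify the automaton's play as follows: whenever $q_t=q$ and $x_t\alpha_q(c,\varphi)>\delta$, use $(c,\varphi)$ with probability $1/2$. In (6), an ordinary draw contributes zero in conditional expectation, and a modified draw contributes at least $\delta$. By (F2), the value exceeds $g$.

(b) The value of an automaton is an average of the values of its closed strongly connected components. So we may assume that the optimal automaton is irreducible.

By (a) and the Poisson equation, $x\alpha_q(c,\varphi)=0$ on $X_q$ whenever $p_q(c,\varphi)>0$. Select one such pair at each state. By (F1) and (6), the resulting deterministic automaton has value $g$. One of its closed components is an optimal machine.

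(c) Since $\eta>0$, the machine's transitions follow edges of its graph whatever intentions are used. By (F1) and (6), no strategy has value above $g$.

(d) Apply (6), with the vectors of $\pi$, to the play of $\pi'$. By (a) and (F1), the terms are asymptotically nonpositive. If $x\alpha_q(\pi'(q))<0$ for some $x\in X_q$, then (F2) makes the value of $\pi'$ smaller than $g$. ∎

### Proof of Lemma 3

Fix $\pi,q,c$, and regard $r$ as the independent variable. For every $\eta\in(0,1]$, the Poisson equation has a unique solution once one coordinate of $v$ is set to zero. By Cramer's rule, the matrix of the linear map
$$r\mapsto\alpha_q(c)=r_c-r_{\pi(q)}+\sum_o\bigl(K_c(o)-K_{\pi(q)}(o)\bigr)G_ov_{q\cdot o}$$
has entries that are rational in $\eta$, without poles in $(0,1]$. Their coefficients lie in the stated field.

At $\eta=1$ the sum vanishes and the map is onto. Hence some $|A|\times|A|$ minor is a nonzero rational function. Its zeros are finite in number and algebraic over the field. There are countably many triples $(\pi,q,c)$. ∎

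### Proof of Theorem 3

Part (a) follows from the implication (iii)$\Rightarrow$(iv) of Theorem 1. In all other cases $X$ is infinite, by Lemma 1(a).

Write $B=\{0,1\}$ and $\mathbf e=(1,0)^{\mathsf T}$. We identify a forecast with its first coordinate. Define the objective $s^z$ by
$$r_0=0,\qquad r_1=\mathbf e-z\mathbf 1.$$
Intention 1 then earns $x-z$ at forecast $x$.

We note that
$$s\in\mathcal E\text{ and }r_0=0\ \text{ imply }\ s=0.\tag{11}$$
Indeed, $g\mathbf 1+v-P_0v=0$ forces $g=0$ and $v$ constant. By (11), the objectives $s^z$ are pairwise nonproportional modulo $\mathcal E$.

The space $\mathcal E$ has dimension two. Under the additional hypothesis of the theorem, $\mathbb R^4=\mathcal E\oplus\operatorname{span}(s_1,s_2)$. It is therefore enough to prove (b) within the family $s^z$, and to find uncountably many $z$ in (c).

**Part (b).** Suppose that $k$ states suffice for all $z$. Put the machines with at most $k$ states on a common graph. Let $Q_\infty\ne\emptyset$ be the set of states with $X_q$ infinite.

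Divide the machines into those with $\pi=0$ on $Q_\infty$ and the rest. For each group, the set of $z$ at which some member is optimal is closed. Both sets are nonempty, because constant intention 0 is optimal for large $z$ and constant intention 1 for very negative $z$. They cover $\mathbb R$, so they meet.

At a common point, Lemma 2(d) gives an optimal machine $\pi$ that vanishes on $Q_\infty$, and a state $q_0\in Q_\infty$ with $\alpha_{q_0}(1)=0$. Here we use that two distinct forecasts span $\mathbb R^2$.

Let $O_1=\{o:\det G_o\ne0\}$. Then $Q_\infty$ is closed under the observations in $O_1$. If $O_1=O$, then $Q_\infty=Q$ and $\pi\equiv0$. This gives $\alpha_{q_0}(1)=r_1\ne0$, a contradiction. So assume $O_1\ne O$.

For $o\notin O_1$ we have $G_o=(G_o\mathbf 1)y_o$, where $y_o\in X_{q\cdot o}$ for every $q$. By (7), $G_ov_{q\cdot o}=V(y_o)G_o\mathbf 1$ does not depend on $q$. The Poisson equation becomes
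$$v_q=h_{\pi(q)}+\sum_{o\in O_1}K_{\pi(q)}(o)G_ov_{q\cdot o},\tag{12}$$
where $h_c=r_c-g\mathbf 1+\sum_{o\notin O_1}K_c(o)V(y_o)G_o\mathbf 1$.

The probability that $n$ successive observations lie in $O_1$ tends to zero. Hence, for fixed $h_0,h_1$, the system (12) has a unique solution on any set of states closed under $O_1$. For the same reason $I-R_c$ is invertible, where $R_c=\sum_{o\in O_1}K_c(o)G_o$.

It follows that $v_q=v:=(I-R_0)^{-1}h_0$ on $Q_\infty$. The equation $\alpha_{q_0}(1)=0$ now says $v=h_1+R_1v$. So the constant family $v$ solves (12) on all of $Q$, and $v_q=v$ everywhere. The equations $v=h_c+R_cv$ for $c=0,1$ then say that $s^z\in\mathcal E$. This contradicts (11).

**Part (c).** Let $x^+=\max X$. By Lemma 2, constant intention 0 is optimal at $z=x^+$ and at no smaller $z$.

We claim that, on some interval $[x^+-\delta,x^+]$ with $\delta>0$, two inequivalent machines are never both optimal. Sierpiński's theorem, applied to this interval as in Theorem 2, then gives uncountably many $z$ with no optimal automaton.

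Suppose that the claim fails. Since no word is a reset, Lemmas 1(b) and 2(d) give numbers $z_j\to x^+$ with $z_j\le x^+$, optimal machines $\pi_j$, and states $q_j$ with
$$\alpha_{q_j}(0)=\alpha_{q_j}(1)=0.\tag{13}$$
We suppress $j$ where possible. Normalize $\min_XV=0$, and put
$$\Omega=\max_XV,\qquad \xi_q=v_q(1)-v_q(2),\qquad \Xi=\max_q|\xi_q|.$$
Thus $\xi_q$ is a subgradient of the convex function $V$ at every point of $X_q$.

*Step 1: an equation for the slopes.* Put $\lambda_o(x)=\det G_o/(xG_o\mathbf 1)$. Direct calculation gives
$$G_o(\mathbf e-f_o(x)\mathbf 1)=\lambda_o(x)(\mathbf e-x\mathbf 1).$$
For $x\in X_q$, Eq. (7) gives $v_q=\xi_q(\mathbf e-x\mathbf 1)+V(x)\mathbf 1$. Hence $\alpha_q(c)=0$ implies
$$\Bigl|\xi_q-c-\sum_oK_c(o)\lambda_o(x)\xi_{q\cdot o}\Bigr|\le\Omega\qquad(x\in X_q).\tag{14}$$

Let $w_1,w_2$ be the row sums of $K_c(o)G_o$, and put $\bar\lambda=1-2\kappa$. Then
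$$K_c(o)|\lambda_o(x)|\le\frac{\bar\lambda\,w_1w_2}{xw_1+(1-x)w_2}\le\bar\lambda\,[xw_2+(1-x)w_1].$$
Summing over $o$ gives
$$\sum_oK_c(o)|\lambda_o(x)|\le\bar\lambda<1.\tag{15}$$
In particular, $\Xi\le(1+\Omega)/(1-\bar\lambda)$.

*Step 2: $\Omega\to0$.* We have $0\le g\le x^+-z_j\to0$. The inequality $x\alpha_q(0)\le0$ says that, under intention 0, the expectation of $V$ rises by at most $g$ per round.

Start from a minimizer $y$ of $V$ on $X$. Then $V(f_w(y))\le ngp_0^{-n}$ for all words $w$ of length $n$. These points are $C\gamma^n$-dense in $X$, so
$$\Omega\le ngp_0^{-n}+C\gamma^n\,\frac{1+\Omega}{1-\bar\lambda}.$$
Letting first $j\to\infty$ and then $n\to\infty$ gives $\Omega\to0$. It follows that $\Xi$ stays bounded.

Moreover, $\alpha_q(1)=0$ implies $|x-z_j|\le g+\Omega$ for $x\in X_q$. Forecasts at such states therefore tend to $x^+$.

*Step 3: the limit.* Choose $x_j\in X_{q_j}$ with $x_j<x^+$. By Step 2, $x_j\to x^+$. Pass to a subsequence along which
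$$\xi(w)=\lim_j\xi_{q_j\cdot w}\qquad\text{and}\qquad c(w)=\lim_j\pi_j(q_j\cdot w)$$
exist for every word $w$. By (14),
$$\xi(w)=c+\sum_oK_c(o)\lambda_o(f_w(x^+))\,\xi(wo)\tag{16}$$
holds for $c=c(w)$. By (13), it holds for both values of $c$ when $w$ is the empty word $\emptyset$.

Call $w$ a *return* if $f_w(x^+)=x^+$. By Step 2, $c(w)=0$ unless $w$ is a return. For a nonempty return, $f_w$ is a strictly monotone contraction that maps $X$ into itself and fixes $\max X$. It is therefore increasing, so $\det G_w>0$ and $f_w(x_j)>x_j$. Convexity of $V$ gives
$$\xi(w)\ge\xi(\emptyset)\quad\text{for every return }w.\tag{17}$$

Starting from a return $w$, iterate (16) until the next return. By (15), the remainder tends to zero. We obtain
$$\xi(w)=c+\sum_um_c(u)\,\xi(wu),\tag{18}$$
where $u=u_1\cdots u_n$ runs over the nonempty returns with no shorter nonempty return as a prefix, and
$$m_c(u)=K_c(u_1)\prod_{i=2}^nK_0(u_i)\prod_{i=1}^n\lambda_{u_i}\bigl(f_{u_1\cdots u_{i-1}}(x^+)\bigr).$$
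Each $m_c(u)$ is positive, because $\det G_u>0$. No such $u$ is a prefix of another, so (15) gives $m_c:=\sum_um_c(u)\le\bar\lambda$.

Take $w=\emptyset$ and $c=1$ in (18). With (17), this gives $\xi(\emptyset)\ge1/(1-m_1)$. Let $\xi^*>0$ be the supremum of $\xi$ over all returns. By (18),
$$\xi^*\le\max(1+m_1\xi^*,\ m_0\xi^*),$$
and so $\xi^*\le1/(1-m_1)\le\xi(\emptyset)$. But $w=\emptyset$ and $c=0$ give $\xi(\emptyset)\le m_0\xi^*<\xi^*$. This contradiction proves the claim. ∎

### Proof of Theorem 4

Keep the notation above, and let $J=[x^-,x^+]$ be the convex hull of $X$. Every $f_w$ maps $J$ into itself strictly monotonically.

For an irreducible automaton in its stationary regime, let $\bar x_q$ be the law of $a_t$ given $q_t=q$. The following lemma is in the spirit of the bounds of Hellman and Cover on learning with finite memory [18].

**Lemma 4.** For each $k$, there is a compact subset $J_k$ of the interior of $J$ that contains every $\bar x_q$ of every irreducible automaton with at most $k$ states.

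*Proof.* Conditional on a path with label $w$ starting from $q'$, the co-player's action at the end of the path has law $f_w(\bar x_{q'})$. Thus $\bar x_q$ is an average of such points, over paths of any given length. By (4), $\bar x_q\in J$.

Put $\psi(x)=\min(x-x^-,x^+-x)$. Since $X$ is infinite, there is a word $u$, of length $\ell$ say, such that $\psi\circ f_u$ is bounded away from zero on $J$.

Suppose that the lemma fails. Then there is a sequence of automata with a fixed state set, along which all $\bar x_q$ converge and $S=\{q:\psi(\bar x_q)\to0\}$ is nonempty. For $q'\notin S$ and $|w|=\ell$, the numbers $\psi(f_w(\bar x_{q'}))$ are eventually bounded away from zero. Concavity of $\psi$ therefore gives $\delta>0$ such that, eventually,
$$\sum_{q\in S}\Pr(q)\,\psi(\bar x_q)\ge\delta\bigl[\Pr(q_0\notin S,\ q_\ell\in S)+\Pr(q_0\in S,\ u\text{ is observed},\ q_\ell\in S)\bigr].$$
By stationarity, the first probability equals $\Pr(q_0\in S,\ q_\ell\notin S)$. The bracket is thus at least $\Pr(q_0\in S,\ u\text{ is observed})\ge p_0^\ell\Pr(S)$. The left side is $o(\Pr(S))$, a contradiction. ∎

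Regard $\pi$ as a machine with $Q=O$, so that $X_o=f_o(X)$. The vector $\beta=\alpha_q(1)-\alpha_q(0)$ does not depend on $q$, and $\alpha_q(c)=(c-\pi(q))\beta$.

If $\beta=0$, then $v_q$ does not depend on $q$, and $s\in\mathcal E$. Conversely, $s\in\mathcal E$ gives $\beta=0$. So $s\mapsto\beta$ has kernel $\mathcal E$ and maps onto $\mathbb R^2$.

By Lemma 2, $\pi$ is optimal exactly when
$$(c-\pi(o))\,f_o(x)\beta\le0\qquad\text{for all }c,o\text{ and all }x\in J.\tag{19}$$
The vectors $\beta$ satisfying (19) form a closed cone. It is neither $\{0\}$ nor $\mathbb R^2$, so it has a nonzero boundary point $\beta_0$.

A nonzero affine function that has a constant weak sign on an interval cannot vanish in its interior. At $\beta_0$, the inequalities (19) with $c\ne\pi(o)$ are therefore strict on $J_k$. They remain true on $J_k$ for all $\beta$ in an open neighbourhood $U$ of $\beta_0$.

Now take an irreducible automaton with at most $k$ states. Given its previous state $q$, the previous observation $o$ and its current intention $c$, the law of $a_t$ is $f_o(\bar x_q)$. By (6), its value minus that of $\pi$ is an average of terms $(c-\pi(o))f_o(\bar x_q)\beta$. For $\beta\in U$ these are nonpositive. Reducible automata do no better than their closed components.

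The objectives whose $\beta$ lies in $U$ but violates (19) form the required open set. ∎

### Proof of Theorem 5

Assume (iii). If $(b,\tau)$ determines $a$, then the last observation determines the forecast. Player $N$ faces a finite Markov decision problem with that observation as its state, and such a problem has a stationary optimal policy [19]. If the signal is constant, the co-players follow a positive Markov chain that she neither observes nor influences, and a constant action is optimal. So (iii) implies (i). Clearly (i) implies (ii).

Assume that (iii) fails. We construct strategies that violate (ii).

*The strategies.* Some pair $(b^*,\tau^*)$ is compatible with two actions of some co-player $n$. Let all other co-players choose uniformly and independently in every round, and average $W$ over their actions.

Call $b$ *silent* if it produces $\tau^*$ with probability one whatever player $n$ does. The signal is not constant, so we can choose $b'\ne b^*$ such that $b^*$ and $b'$ are not both silent. Among the actions of player $n$ compatible with $(b^*,\tau^*)$, choose $a^*$ so that the set of his actions compatible with $(b',\tau^*)$ is not $\{a^*\}$.

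Player $n$ plays $a^*$ with probability $2/3$ after $(a^*,\tau^*)$, and with probability $1/3$ otherwise. He spreads the remaining probability evenly. From round 2 on, the forecast is described by the probability $x\in[1/3,2/3]$ of $a^*$.

For $b\in\{b^*,b'\}$, let $w_b$ be the probability of $\tau^*$ when he plays $a^*$, and let $w_b'$ be its average over his other actions. By construction $w_{b^*}>0$, and $w_b>0$ implies $w'_b>0$. When $w_b>0$,
$$f_{(b,\tau^*)}(x)=\frac13+\frac13\cdot\frac{xw_b}{xw_b+(1-x)w_b'}.$$
This map is strictly increasing, contracts in the coordinate $\log\frac{x}{1-x}$, and has its fixed point in $(1/3,2/3)$. All other observations following $b^*$ or $b'$ send $x$ to $1/3$.

Let $x^+$ be the largest of these fixed points, and let $b_0$ be an action attaining it. In case of a tie, prefer a silent action. Let $b_1$ be the other action in $\{b^*,b'\}$. Then
$$b_1\text{ is not a silent action with }f_{(b_1,\tau^*)}(x^+)=x^+.\tag{20}$$

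*The objectives.* Write $[y]_+=\max(y,0)$. While she plays $b_0$ or $b_1$, the excess $[x_t-x^+]_+$ decays geometrically. So there is $\Lambda$ such that every history satisfies
$$\sum_{t\le T}[x_t-x^+]_+\le\Lambda(1+\nu_T),$$
where $\nu_T$ counts the rounds up to $T$ in which she plays any other action. Define
$$s^z(a,b_0)=0,\qquad s^z(a,b_1)=\delta_{a_n,a^*}-z,\qquad s^z(a,b)=-\Lambda-1\ \text{ otherwise}.$$

At $z=x^+$, the expected total over $T$ rounds is at most
$$\Lambda-\mathbb E\,\nu_T-\sum_{t\le T}\mathbb E\bigl([x^+-x_t]_+\,\delta_{b_t,b_1}\bigr).\tag{21}$$
Always playing $b_0$ earns zero, so $g^*(s^{x^+})=0$.

For $z<x^+$ we have $g^*(s^z)>0$. Indeed, she can play $b_1$ when $x_t>(z+x^+)/2$ and $b_0$ otherwise. A run of observations $(b_0,\tau^*)$ of bounded length takes the forecast above this threshold, so she plays $b_1$ with positive frequency.

*No bound suffices.* Suppose that $k$ states suffice for all $z$. By Lemma 2(b), a single machine is optimal along a sequence of values $z<x^+$ tending to $x^+$. It plays $b_1$ at some state $q$, because its values along the sequence are positive. By continuity it is also optimal at $x^+$.

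By (21), it plays only $b_0$ and $b_1$. All forecasts defined by its left-infinite paths are therefore at most $x^+$. By (21) and (F2), $X_q=\{x^+\}$.

An observation following $b_0$ or $b_1$ can take a forecast $x\le x^+$ to $x^+$ only if $x=x^+$, the signal is $\tau^*$, and the map fixes $x^+$. Every edge of the machine lies on a left-infinite path ending at $q$. Hence every edge has signal $\tau^*$ and fixes $x^+$. Applied to the edges leaving $q$, this contradicts (20). ∎

## Supporting information

### 1. The equalizer of Ueda and Tanaka

The two-action example in the supporting information of [6] has two public signals. Signal 1 has probability $\frac12,\frac15,\frac45,\frac12$ after the profiles $(1,1),(1,2),(2,1),(2,2)$. Player 1 chooses action 1 with probability $0.99,\,0.95,\,0.05,\,0.01$ after $(a,\tau)=(1,1),(1,2),(2,1),(2,2)$. This is an equalizer for the prisoner's dilemma $(R,S,T,P)=(4,1,\frac92,\frac32)$, so $s_2\in\mathcal E$.

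Put $F_m(x)=mx/(mx+1-x)$. The four forecast maps are as follows.

| $(b,\tau)$ | $f_{(b,\tau)}$ | fixed point (approx.) |
|---|---|---|
| $(1,1)$ | $0.05+0.94F_{5/8}$ | $0.131$ |
| $(1,2)$ | $0.01+0.94F_{5/2}$ | $0.917$ |
| $(2,1)$ | $0.05+0.94F_{2/5}$ | $0.083$ |
| $(2,2)$ | $0.01+0.94F_{8/5}$ | $0.869$ |

Let $x^+\approx0.917$ be the positive root of $300x^2-273x-2=0$, and put $x^-=1-x^+$. All four maps are strictly increasing and send $[x^-,x^+]$ into itself. Since $f_{(1,2)}(x^-)<0.2$ and $f_{(2,1)}(x^+)>0.8$, their images cover it. Hence $X=[x^-,x^+]$.

For $t>0$, the objectives $s$ and $s_2+ts$ have the same optimal strategies. By Theorem 3(c), for every $\eta\in(0,1)$ there are prisoner's dilemmas arbitrarily close to this one in which a selfish player 2 has no finite-automaton best reply to this strategy. If $\eta$ is regular, for example transcendental, Theorem 2(c) shows that such games have positive measure in every neighbourhood.

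### 2. Win-stay lose-shift

Take the observation errors of the Corollary, and code $\mathrm C$ as $+1$ and $\mathrm D$ as $-1$. Win-stay lose-shift intends the product of its own last action and its last signal. Let player 1 use it with error rate $\eta$, and put $m=1-2\varepsilon$.

Let $u$ be the forecast mean of his action. After the observation $(b,\tau)$ it becomes
$$u'=(1-\eta)\,m\,b\tau\,\frac{m+\tau u}{1+m\tau u}.$$
On $X$ we have $|u|\le(1-\eta)m<m$, so $u'$ has the sign of $b\tau$.

Win-stay lose-shift for player 2 therefore intends $\mathrm C$ exactly when her forecast mean is positive. This is (19) for a nonzero $\beta$. The determinants (10) are nonzero, so Theorem 4 applies.

Consequently, for all $\varepsilon\in(0,\frac12)$, $\eta\in(0,1)$ and $k$, there is a nonempty open set of symmetric two-action games in which mutual win-stay lose-shift resists every deviation with at most $k$ states and yet is not a Nash equilibrium.
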